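# LARGE DEVIATIONS OF MONOTONE RANK STATISTICS AND THE SIZE OF BRUHAT IDEALS

Claude

*Autonomous unpublished manuscript*

Let $P_n$ be the uniform distribution on the permutations of $\{1,\dots,n\}$. Let $A$ be a nonempty set of permutations that is increasing in the concordance order, that is, a lower ideal of the Bruhat order. It is shown that $-\log P_n(A)$, and the same quantity for the largest orthant (principal ideal) in $A$, both equal $J+O(J/\log n+(\log n)^{50})$. Here $J$ is the least relative entropy of a doubly stochastic matrix that is at least as concordant as some member of $A$. The bound is uniform in $n\ge2$ and $A$, and the term $J/\log n$ has the best possible order. It follows that a single rank test of independence is, on every sample, as significant as every monotone rank test, up to an error of the same form in the logarithm of the $p$-value. Applications are made to monotone functionals of the empirical copula, exact slopes and ordered contingency tables.

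*AMS subject classifications.* Primary 60F10; Secondary 62G10, 62G20, 05A16.
*Key words and phrases.* Large deviations, rank tests, concordance, Bruhat order, total positivity, exact slope.

## 1. Notation and main results

Let $S_n$ be the set of permutations of $[n]=\{1,\dots,n\}$ and $P_n$ the uniform distribution on $S_n$. In a sample of $n$ pairs with continuous marginals, let $\pi(i)$ be the rank of the second coordinate of the pair whose first coordinate has rank $i$. Under independence $\pi$ has distribution $P_n$.

Sievers (1975) gave conditions under which the exponential rate of a set in $R^k$ is the best of the rates of orthants with vertices in the set. He suggested that this should extend to other spaces. We prove such a principle for the whole table of bivariate rank counts, whose dimension grows with $n$, and we evaluate the common rate. The event is only required to be monotone.

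Let $D_n$ be the set of doubly stochastic $n\times n$ matrices. A matrix is regarded as a measure on $[n]^2$, and a permutation as the matrix with unit masses at the *points* $(i,\pi(i))$. Each $z=(u,v)\in\{0,\dots,n\}^2$ determines four quadrants,

$$Q_1(z)=\{i\le u,\ j\le v\},\qquad Q_2(z)=\{i\le u,\ j>v\},$$
$$Q_3(z)=\{i>u,\ j\le v\},\qquad Q_4(z)=\{i>u,\ j>v\}.$$

We call $Q_2(z)$ and $Q_3(z)$ *discordant*. For $M,N\in D_n$, the difference $M(Q_a(z))-N(Q_a(z))$ has one value for $a=1,4$ and the opposite value for $a=2,3$.

Write $M\succeq N$ if $M(Q_1(z))\ge N(Q_1(z))$ for all $z$. This is the concordance order; see Yanagimoto and Okamoto (1969) and Tchen (1980). The *orthant* of $\pi$ is $O(\pi)=\{\sigma\in S_n:\sigma\succeq\pi\}$. A set $A\subset S_n$ is *increasing* if it contains the orthant of each of its members. Define

$$K(M)=\sum_{i,j}M_{ij}\log(nM_{ij}),\qquad J(\pi)=\min\{K(M):M\in D_n,\ M\succeq\pi\},$$

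$$J(A)=\min_{\pi\in A}J(\pi),\qquad r_n(y)=\frac{y}{\log n}+(\log n)^{50}.$$

Thus $J(\pi)$ is the value of a convex program in $n^2$ variables. The letter $C$ denotes absolute constants, which may change from line to line.

**THEOREM 1.1.** *Let $n\ge2$, let $A\subset S_n$ be nonempty and increasing, and put $J=J(A)$. Then*

$$-J-Cr_n(J)\ \le\ \max_{\pi\in A}\log P_n(O(\pi))\ \le\ \log P_n(A)\ \le\ -J+Cr_n(J).\tag{1.1}$$

**THEOREM 1.2.** *For each integer $1\le k\le n/3$ there is an increasing set $A\subset S_n$ with $|J(A)-3k\log n|\le4k$ and*

$$P_n(A)=(3/2)^k\max_{\pi\in A}P_n(O(\pi)).$$

Hence the relative error in (1.1) is $O(1/\log n)$ for $J\ge(\log n)^{51}$. This order is attained throughout that range, up to the largest possible value $J=n\log n$.

A *rank test* is described by its $p$-value, a function $p:S_n\to(0,1]$ with $P_n(p\le\alpha)\le\alpha$ for all $\alpha\ge 0$. It is *monotone* if $\sigma\succeq\pi$ implies $p(\sigma)\le p(\pi)$. Examples are the one-sided tests based on Kendall's tau, on $\sum a_ib_{\pi(i)}$ with any nondecreasing scores, and on Kolmogorov statistics with any positive weights. Another is

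$$p^*(\pi)=P_n\{\sigma:J(\sigma)\ge J(\pi)\}.$$

**THEOREM 1.3.** (a) *For all $n\ge2$, all monotone rank tests $p$ and all $\pi\in S_n$,*

$$\log p^*(\pi)\le\Big(1-\frac{C}{\log n}\Big)\log p(\pi)+C(\log n)^{50}.$$

(b) *Let $\tilde p$ be any rank test, monotone or not, and let $1\le k\le n/3$. There are $\pi\in S_n$ and a monotone rank test $p$ with $p(\pi)=2^k(n-3k)!/n!$ and*

$$\log\tilde p(\pi)\ge\Big(1-\frac1{8\log n}\Big)\log p(\pi).$$

In (a) the competing test may be chosen after the data are seen.

On $S_n$ the order $\succeq$ is the reverse of the strong Bruhat order (Björner and Brenti (2005), Theorem 2.1.5). So $O(\pi)$ is the Bruhat interval $[e,\pi]$ from the identity to $\pi$. Applying Theorem 1.1 to $O(\pi)$ and to the sets $\{J\ge y\}$ gives the following.

**COROLLARY 1.1.** *Uniformly in $n\ge2$ and $\pi\in S_n$,*

$$\log|[e,\pi]|=\log n!-J(\pi)+O(r_n(J(\pi))).$$

*The proportion of $\pi$ with $|[e,\pi]|\ge n!\exp\{-C(\log n)^{50}\}$ tends to one.*

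Woodworth (1970) found the large deviation rates of linear rank statistics under convergence conditions on the scores. The large deviation principle for the empirical copula of $\pi$ is due to Trashorras (2008); see also Kenyon, *et al.* (2020). That principle works on the scale $n$, and its bounds involve closures and interiors in the uniform topology. It therefore misses events decided by $o(n)$ observations. For instance, the permutations fixing the first $\lceil n/\log n\rceil$ integers have probability $e^{-n+o(n)}$, although most of them have copulas near the independence copula. Theorem 1.1 needs no topological condition, and it determines $\log P_n(A)$ asymptotically on every scale larger than $(\log n)^{50}$.

The average of $P_n(O(\pi))$ over $\pi$ was studied by Hammett and Pittel (2008) and Boretsky, *et al.* (2026). Christo and Michelen (2026) showed that it is $\exp\{-\Theta(\log^2n)\}$. Corollary 1.1 concerns each individual $\pi$. Their result and Markov's inequality give an increasing set of probability at least $\frac12$ whose orthants all have probability at most $2e^{-c\log^2n}$. So the exponent 50 cannot be replaced by a number below 2. We have not determined the best exponent, and the bounds are not meant for numerical use.

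## 2. Proof of theorems

Put $L=\log n$. By enlarging $C$ we may assume that $n$ exceeds any fixed constant, except in Theorems 1.2 and 1.3(b).

Let $\psi(a,b)=a\log(a/b)-a+b$ and $K(M|N)=\sum\psi(M_{ij},N_{ij})$. Then $K(M)=K(M|U)$, where $U$ has all entries $1/n$. By the log-sum inequality, $K(M|N)\ge\sum_S\psi(M(S),N(S))$ for any family of disjoint sets $S$. Also

$$\psi(a,b)\ge\frac{(a-b)^2}{2\max(a,b)}.\tag{2.1}$$

Consequently $\psi(a,b)\le y$ implies

$$|a-b|\le\sqrt{2y\min(a,b)}+2y,\qquad \max(a,b)\le2\min(a,b)+3y.\tag{2.2}$$

Define $H(M)=-\sum M_{ij}\log M_{ij}$ and $\Gamma(M)=\sum M_{ij}\gamma(M_{ij})$, where

$$\gamma(p)=1+\int_0^1\log(p+t(1-p))\,dt=\frac{p\log(1/p)}{1-p}.$$

The function $\gamma$ is increasing and concave on $[0,1]$, and $0\le\gamma(p)\le\sqrt p$.

The first lemma uses the random ordering argument of Radhakrishnan (1997); compare Cuckler and Kahn (2009).

**LEMMA 2.1.** *A random permutation $\sigma$ of $m$ objects with mean matrix $M$ has entropy at most $H(M)-m+\Gamma(M)$.*

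**PROOF.** Give the rows independent uniform labels $t_i\in[0,1]$, independent of $\sigma$, and reveal the values $\sigma(i)$ in decreasing order of the labels. Let $W_i$ be the mass that row $i$ of $M$ gives to the columns still unused at its turn. On these columns $M_{ij}/W_i$ is a probability vector determined by the labels and the past. By the chain rule and Gibbs' inequality, the entropy is at most $\sum_iE\log(W_i/M_{i\sigma(i)})$. Given $\sigma$ and $t_i$, the mean of $W_i$ is $p+t_i(1-p)$ with $p=M_{i\sigma(i)}$. Jensen's inequality completes the proof. ∎

**LEMMA 2.2.** (a) *If $M$ is the average of a nonempty set $B\subset S_n$, then*

$$\log P_n(B)\le-(1-C/L)K(M)+CL.$$

(b) *Let $N\in D_m$, and let $\mu$ be the distribution on $S_m$ proportional to $w(\sigma)=\prod_iN_{i\sigma(i)}$. If $\mu(B)>0$ and $M$ is the conditional mean of $\sigma$ given $B$, then*

$$\log\mu(B)\le C\Gamma(N)-\tfrac12K(M|N).$$

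**PROOF.** (a) Since $H(M)=nL-K(M)$ and $\log n!\ge nL-n$, Lemma 2.1 gives $\log P_n(B)\le-K(M)+\Gamma(M)$. For $p>8/n$ we have $\psi(p,1/n)\ge\frac12p\log(np)$. Thus, for every $M\in D_n$,

$$\sum_{M_{ij}\le8/n}M_{ij}\gamma(M_{ij})\le n\gamma(8/n)\le CL,\qquad\sum_{M_{ij}>8/n}M_{ij}\log(nM_{ij})\le2K(M).\tag{2.3}$$

Treating $p\le n^{-1/2}$ and $p>n^{-1/2}$ separately shows that $\sqrt p\le C\log(np)/L$ for $8/n<p\le1$. Hence $\Gamma(M)\le CL+CK(M)/L$.

(b) By the theorem of Egorychev (1981) and Falikman (1981), every matrix in $D_m$ has permanent at least $m!/m^m$. So

$$w(S_m)\ge e^{-m}.\tag{2.4}$$

Now $\log w(B)$ equals the entropy of $\mu(\cdot|B)$ plus $\sum M_{ij}\log N_{ij}$. Lemma 2.1 and (2.4) give $\log\mu(B)\le\Gamma(M)-K(M|N)$. If $p>e^3q$, then $p\gamma(p)\le p\le\frac12\psi(p,q)$. Otherwise $p\gamma(p)\le e^6q\gamma(q)$ by concavity. Therefore $\Gamma(M)\le\frac12K(M|N)+e^6\Gamma(N)$. ∎

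For a *site* $u\in\{0,\dots,n\}$ let $d_M(u)=M(Q_2(u,u))=M(Q_3(u,u))$. Then $d_M(0)=d_M(n)=0$ and $|d_M(u+1)-d_M(u)|\le1$.

**LEMMA 2.3.** *For $M\in D_n$ and an integer $1\le t\le\sqrt n$, at most $C(K(M)/L+t)$ sites have $d_M(u)\le t$.*

**PROOF.** Select every $4t$-th such site. Consecutive selected sites bound disjoint intervals $I$ of lengths $\ell\ge4t$, and $M(I\times I)\ge\ell-2t\ge\ell/2$. All but at most 100 of the intervals have $\ell\le n/100$. For these,

$$\psi(M(I\times I),\ell^2/n)\ge\tfrac14\ell\log(n/\ell)\ge t\log(n/4t)\ge tL/3.$$

The sum of the left sides is at most $K(M)$. ∎

A *system* is a set of inequalities $M(Q_1(z))\ge h_z$, with integers $0\le h_z\le n$, that is satisfied by some permutation. Its *solution* is the unique matrix $M\in D_n$ minimizing $K$ subject to these inequalities. By Csiszár (1975), every $M'\in D_n$ satisfying the system has

$$K(M')\ge K(M)+K(M'|M).\tag{2.5}$$

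The solution is totally positive of order two (TP$_2$), meaning that $M_{ij}M_{i'j'}\ge M_{ij'}M_{i'j}$ for $i<i'$, $j<j'$. Otherwise, moving a little mass from $(i,j')$ and $(i',j)$ to $(i,j)$ and $(i',j')$ would preserve the inequalities and decrease $K$.

The next lemma replaces an orthant by a small system. The device of adding violated constraints and counting the steps by (2.5) is familiar from boosting; see Warmuth, *et al.* (2006).

**LEMMA 2.4.** *To each $\pi\in S_n$ one can assign a system $Z(\pi)$, with right sides $h_z=\pi(Q_1(z))$, whose solution $M$ satisfies*

$$\pi(Q_1(z))-M(Q_1(z))\le2L\sqrt{M(Q_a(z))}+2L^2\quad\text{for all }z\text{ and }a,\tag{2.6}$$

$$d_M(u)\le5d_\pi(u)\quad\text{for all }u.\tag{2.7}$$

*For $y\ge0$, at most $\exp\{C(y/L+L^2)\}$ distinct systems $Z(\pi)$ have $K(M)\le y$.*

**PROOF.** Let $t=\lceil L^2\rceil$, and divide the sites into consecutive groups of $t$, the last possibly shorter. Begin with the inequalities at $z=(u,u)$ for all $u$ in those groups on which $\min d_\pi\le t$.

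Suppose that the current solution $M$ has, for some $z$ and $a$,

$$M(Q_1(z))<\pi(Q_1(z))\quad\text{and}\quad\psi(\pi(Q_a(z)),M(Q_a(z)))>L^2.$$

Add the inequality at $z$, and let $M'$ be the new solution. Then $\pi(Q_a(z))$ lies between $M(Q_a(z))$ and $M'(Q_a(z))$, so $K(M'|M)>L^2$. By (2.5) the procedure stops, and the number of additions is at most $K(M)/L^2$ for the final $M$.

For this $M$, (2.2) gives (2.6). If $d_\pi(u)\le t$, then $d_M(u)\le d_\pi(u)$ by the initial inequalities. Otherwise (2.2) gives $d_M(u)\le2d_\pi(u)+3L^2\le5d_\pi(u)$.

Now let $K(M)\le y$. The initial sites have $d_M\le d_\pi\le2t$. By Lemma 2.3 they fill at most $C(y/(Lt)+1)$ groups. The inequalities in one group are determined by its position, the first value of $d_\pi$ and the increments of $d_\pi$. This allows at most $(n+1)^23^t\le e^{Ct}$ choices. Each of the at most $y/L^2$ later inequalities allows at most $(n+1)^3$ choices. ∎

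**PROOF OF THEOREM 1.1.** Let $\kappa(\pi)$ be the value of $K$ at the solution of $Z(\pi)$. Every $M\succeq\pi$ satisfies $Z(\pi)$, so $\kappa(\pi)\le J(\pi)$. Theorem 3.1 below gives

$$\log P_n(O(\pi))\ge-\kappa(\pi)-Cr_n(\kappa(\pi)).\tag{2.8}$$

This proves the first inequality in (1.1). The second holds because $A$ is increasing.

The average of $O(\pi)$ is $\succeq\pi$, so Lemma 2.2(a) gives $\log P_n(O(\pi))\le-(1-C/L)J(\pi)+CL$. With (2.8),

$$\kappa(\pi)\ge(1-C/L)J(\pi)-CL^{50}.$$

Thus $\kappa\ge y_0=\max\{0,J-Cr_n(J)\}$ on $A$.

The permutations assigned to a given system have an average that satisfies that system. Lemmas 2.2(a) and 2.4 therefore give

$$P_n(y\le\kappa<y+1)\le\exp\{-(1-C/L)y+CL^2\},\qquad y\ge0.$$

Summing over $y=y_0,y_0+1,\dots$ proves the last inequality. ∎

**PROOF OF THEOREM 1.2.** Let $A$ consist of the permutations that map each triple $\{3a-2,3a-1,3a\}$, $1\le a\le k$, onto itself with at most one inversion. If $\sigma\succeq\pi\in A$, then $\sigma$ preserves these triples, and on each of them it agrees with $\pi$ or with the identity. So $A$ is increasing, $|A|=3^k(n-3k)!$, and its largest orthant has $2^k(n-3k)!$ elements.

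A matrix $M\succeq\pi\in A$ also has the triples as diagonal blocks, so $K(M)\ge3k\log(n/3)$. The matrix that is the identity on $[3k]$ and uniform on the remaining block has $K\le3k\log n+3k$. It dominates the member of $A$ that fixes $1,\dots,3k$ and reverses the rest. ∎

**PROOF OF THEOREM 1.3.** If $p$ is monotone, then $O(\pi)\subset\{p\le p(\pi)\}$, and so $p(\pi)\ge P_n(O(\pi))$. Littell and Folks (1973) used this comparison for combinations of independent tests. Apply Theorem 1.1 to $O(\pi)$ and to $\{J\ge J(\pi)\}$ to obtain

$$\log p(\pi)\ge-J(\pi)-Cr_n(J(\pi)),\qquad\log p^*(\pi)\le-J(\pi)+Cr_n(J(\pi)).$$

Eliminating $J(\pi)$ gives (a).

For (b), take the set $A$ of the preceding proof and let $\pi$ maximize $\tilde p$ on $A$. Then $\tilde p(\pi)\ge P_n(A)=(3/2)^k\alpha$, where $\alpha=2^k(n-3k)!/n!$. Put $p=\alpha$ on $O(\pi)$ and $p=1$ elsewhere. This is a monotone rank test. Since $-\log\alpha\le3k\log n$ and $\log(3/2)>3/8$, (b) follows. ∎

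## 3. Results for totally positive matrices

It remains to prove (2.8).

**THEOREM 3.1.** *Let $M\in D_n$ be TP$_2$, and let $\pi\in S_n$ satisfy (2.6) and (2.7). Then*

$$\log P_n(O(\pi))\ge-K(M)-Cr_n(K(M)).$$

Where $M$ is concentrated near the diagonal, we permute short blocks freely. Elsewhere we sample a permutation from a perturbation of $M$, and then bring it into the orthant by sorting a small set of its points.

Throughout this section put

$$x=K(M)+L^{51},\qquad\delta=L^{-3},\qquad\varepsilon=L^{-7},$$

so that $r_n(K(M))=x/L$.

The sites with $d_M\le L^{32}$ divide $[n]$ into *gaps* $(g,g']$. A gap is *long* if $g'-g>L^{50}$. Let $\Theta$ be the union of the long gaps and $m=|\Theta|$. An entry $(i,j)$ is *crossing* if $\min(i,j)\le g<\max(i,j)$ for some endpoint $g$ of a long gap.

We have $d_M\le2L^{50}$ outside $\Theta$ and at the first $\lfloor L^{50}\rfloor$ sites of each long gap. By Lemma 2.3 there are at most $Cx/L$ such sites, and hence at most $CxL^{-51}$ long gaps. Each endpoint is crossed by mass at most $2L^{32}$. Therefore

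$$n-m\le Cx/L,\qquad M(\text{crossing entries})\le CxL^{-19}.\tag{3.1}$$

Write $H(M)=H_0+H_1$, where $H_0$ is the contribution of the rows in $\Theta$.

**LEMMA 3.1.** *The complement of $\Theta$ can be divided into blocks $(u,u+\ell]$ with $2(\ell-1)\le d_\pi(u)$ and*

$$\sum_{\rm blocks}\log\ell!\ge H_1-Cx/L.$$

**PROOF.** Divide each maximal interval of the complement from left to right. Give the block following site $u$ the length $1+\lfloor d_M(u)/10\rfloor$, shortening the last block if necessary. The first assertion follows from (2.7).

Let $\ell(j)$ be the length of the block containing $j$. In a row $i\notin\Theta$, give each crossing entry the weight $1/(2n)$. Give any other entry the weight $2^{-t}/(6\ell(j))$, where $t$ is the number of block endpoints separating $i$ from $j$. These weights have sum at most one. Gibbs' inequality and (3.1) give

$$H_1\le CxL^{-18}+\sum_{j\notin\Theta}\log(6\ell(j))+2\sum_vd_M(v),$$

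where $v$ runs over the block endpoints interior to the maximal intervals. Such a $v$ ends an unshortened block of some length $\ell$, so $d_M(v)\le11\ell$. The last sum is thus at most $11(n-m)$. Now use $\log\ell!\ge\ell\log\ell-\ell$ and (3.1). ∎

In the next three lemmas assume that $\Theta$ is nonempty. Let $M_0$ be the restriction of $M$ to $\Theta^2$, and let $U_0$ have entries $1/m$ on $\Theta^2$. Let $E(y)$ be the union of all discordant quadrants of $M$-mass at most $y$.

**LEMMA 3.2.** $M(E(x))+U_0(E(x))\le CxL$, *and* $M_0(E(L^{11}))\le CxL^{-4}$.

**PROOF.** If $M(Q_2(z))\le x$, then $U(Q_2(z))\le5x$ by (2.2). Every $(i,j)\in Q_2(z)$ then satisfies

$$i(n+1-j)\le5xn.\tag{3.2}$$

The quadrants $Q_3$ are symmetric, so $U(E(x))\le CxL$. The bound for $M$ follows from (2.2). If $m\ge n/2$, then $U_0\le2U$. Otherwise $U_0$ has total mass $m\le n-m\le Cx$. This proves the first assertion.

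For $i\le j$, sum the TP$_2$ inequality $M_{ij}M_{i'j'}\le M_{ij'}M_{i'j}$ over $i'>i$, $j'<j$. This gives $M_{ij}M(Q_3(i,j-1))\le1$. For $i>j$ we obtain $M_{ij}M(Q_2(i-1,j))\le1$ in the same way. In both cases the quadrant has mass at least $\max\{d_M(i),|i-j|\}-1$. Since $d_M\ge L^{32}-1$ on $\Theta$,

$$(M_0)_{ij}\le2/\max\{L^{32},|i-j|\}.\tag{3.3}$$

Call an entry *shallow* if it lies in a quadrant $Q_2$ of $M$-mass at most $L^{11}$. By symmetry it suffices to bound the $M_0$-mass of the shallow entries.

Put $k=\lceil xL^{-16}\rceil$, so that $k^2\ge x$. Consider a rectangle with $h$ rows and $w$ columns in which the shallow entries of $M_0$ are at most $\theta$. Divide it as evenly as possible into $k\times k$ cells, indexed by $(p,q)$. On each line $p+q=\text{const}$, take the cell with largest $p$ that contains a shallow entry. The cells on this line with smaller $p$ all lie in one quadrant of mass at most $L^{11}$. So the shallow mass in the rectangle is at most

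$$2k\{L^{11}+\theta(h/k+1)(w/k+1)\}.$$

This is at most $CkL^{11}\le CxL^{-5}$, provided that $\theta hw\le Ck^2$ and $\theta(h+w)\le Ck$. It remains to cover the shallow entries by $CL$ rectangles with these two properties.

If $n\le80x$, use the whole square, with $\theta=2L^{-32}$. If $n>80x$, then (3.2) and (3.3) give the following cover.

- If $j\le n/2$, then $i\le10x$. For $j\le20x$ use one rectangle, with $\theta=2L^{-32}$. For $s<j\le2s$, where $s=20x,40x,80x,\dots$, use one with $\theta=4/s$.
- The case $i>n/2$ is treated in the same way after the reflection $(i,j)\mapsto(n+1-j,n+1-i)$.
- If $i\le n/2<j$, then $\min(i,n+1-j)<n/4$, so $j-i>n/4$ and we may take $\theta=8/n$. For $s\le i<2s$, where $s=1,2,4,\dots$, at most $\min(n,5xn/s)$ columns occur. ∎

Put $V(z)=\min_aU_0(Q_a(z))$.

**LEMMA 3.3.** *There is a doubly stochastic matrix $N$ on $\Theta^2$ with the following properties.*

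(a) $N\ge(1-\varepsilon)M_0$ *entrywise, and* $N(S)\le M_0(S)+CxL^{-6}$ *for* $S\subset E(x)$.

(b) $\Gamma(N)\le CxL^{-16}$ *and* $H(N)\ge H_0-Cx/L$.

(c) *At each $z$, some quadrant has both $M$-mass and $N$-mass at most $C(V(z)+x)$. Each discordant quadrant $Q$ at $z$ satisfies*

$$N(Q)\le M(Q)-\varepsilon\sqrt{xV(z)}+2xL^{-4}.$$

**PROOF.** By (3.1) there is a nonnegative matrix $F$, of mass at most $CxL^{-19}$, such that $M_0+F$ is doubly stochastic on $\Theta^2$.

For $s=1,2,4,\dots$ with $s\le m/2$, let $\phi_s$ equal $1$ on the first $s$ elements of $\Theta$, $-1$ on the last $s$, and $0$ elsewhere. Let $R$ be the average, over the at most $4L^2$ pairs $(s,t)$, of the doubly stochastic matrices

$$m^{-1}\{1+\eta_{st}\phi_s(i)\phi_t(j)\},\qquad\eta_{st}=\min\{1,(L^5xm/st)^{1/2}\}.$$

Then $R\le2U_0$ entrywise. Convexity and the inequality $\psi(1+y,1)\le y^2$ give $H(R)\ge m\log m-4L^5x$. Put

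$$N=(1-\varepsilon)(M_0+F)+\varepsilon R.$$

Part (a) follows from Lemma 3.2.

For (b), each entry of $N$ is at most twice the largest of the corresponding entries of $M_0$, $F$ and $R$. Hence $\Gamma(N)\le4\{\Gamma(M_0)+\Gamma(F)+\Gamma(R)\}$. By (2.3) and (3.3), $\Gamma(M_0)\le CL+CxL^{-16}$. Also $\Gamma(F)\le CxL^{-19}$ and $\Gamma(R)\le m\gamma(2/m)\le CL$.

By Fano's inequality, two distributions on $[n]$ at total variation distance $\tau$ have entropies differing by at most $\tau L+\tau\log(e/\tau)\le3\tau L+1/n$. Applied to the rows, this gives $H(M_0+F)\ge H_0-CxL^{-18}$. By concavity, $H(N)\ge H(M_0+F)-4\varepsilon L^5x$. This proves (b).

For (c), write $V=V(z)$. The masses of a quadrant under $U$ and $U_0$ differ by at most $2(n-m)\le x$. Apply (2.2) to $M$ and $U$ on the quadrant attaining $V$. This proves the first assertion, and it shows that all four quadrants at $z$ satisfy

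$$|M(Q)-U_0(Q)|\le C(\sqrt{xV}+x).$$

The partial sums of each $\phi_s$ are nonnegative. If $V>0$, there is a pair $(s,t)$ with $st/m\ge V/4$ whose partial sums at the coordinates of $z$ are $s$ and $t$. So for discordant $Q$,

$$U_0(Q)-R(Q)\ge\frac{\min\{V/4,(L^5xV/4)^{1/2}\}}{4L^2}\ge\frac{\sqrt{LxV}}8-\frac{L^3x}4.$$

This also holds for $V=0$. Hence $R(Q)\le M(Q)-\sqrt{xV}+L^3x$, and (c) follows. ∎

Let $E_0$ be the union of $E(L^{11})$ and the crossing entries. Then $E_0\subset E(x)$. By (3.1) and Lemmas 3.2 and 3.3(a),

$$N(E_0)\le CxL^{-4},\qquad N(E(x))\le CxL.\tag{3.4}$$

Call a discordant quadrant *light* if its $M$-mass is at most $x$.

**LEMMA 3.4.** *At least $\exp\{H_0-m-Cx/L\}$ permutations $\sigma$ of $\Theta$ have the following properties.*

(i) $\psi(\sigma(S),N(S))\le xL^{-15}$ *when $S$ is a quadrant, $E_0$ or $E(x)$.*

(ii) *If $S$ is a union of $p\ge1$ light quadrants and $\sigma(S)\ge(1+\delta)M(S)+pL^8$, then $\sigma(S)\le xL^{-2}$.*

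**PROOF.** Let $w$ and $\mu$ be as in Lemma 2.2(b). By Lemma 3.3(b), an event $B$ with conditional mean $M'$ satisfies

$$\mu(B)\le e^{-K(M'|N)/3}\quad\text{if }K(M'|N)\ge xL^{-15}.\tag{3.5}$$

A linear inequality that holds throughout $B$ also holds for $M'$.

For fixed $S$, the failure of (i) is the union of two events, of the forms $\sigma(S)\ge a$ and $\sigma(S)\le a'$. By the log-sum inequality, (3.5) applies to each. There are at most $Cn^2$ sets $S$, so (i) fails with probability $o(1)$.

For $S$ as in (ii), put $a=\max\{(1+\delta)M(S)+pL^8,\ xL^{-2}\}$. Lemma 3.3(a) gives

$$N(S)\le a/(1+\delta)+CaL^{-4}\le(1-\delta/2)a.$$

By (2.1), the event $\sigma(S)\ge a$ has $K(M'|N)\ge\delta^2a/8\ge\max\{pL^2,xL^{-8}\}/8$. Its probability is therefore at most $e^{-pL^2/24}$. There are at most $(2(n+1)^2)^p$ choices of $S$. Summing over $p$ shows that (ii) fails with probability $o(1)$.

Finally we bound the weights. Put $f_{ij}=\log(mN_{ij})\le L$ on the support of $N$. Every row contributes a nonnegative amount to $K(M)$, so $mL-H_0\le x$. Hence $K(N|U_0)=m\log m-H(N)\le Cx$. Since $y\log^2y\le CL\,\psi(y,1)$ for $0\le y\le n$, it follows that $\sum N_{ij}f_{ij}^2\le CLx$.

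The event $\log w(\sigma)>-H(N)+x/L$ has $\sum(M'_{ij}-N_{ij})f_{ij}\ge x/L$. Use $\psi(a,b)\ge ay-b(e^y-1)$ with $y=\delta f_{ij}$, and $e^y-1\le y+y^2$ for $y\le1$. This gives

$$K(M'|N)\ge\delta x/L-C\delta^2Lx\ge xL^{-4}/2.$$

By (3.5) this event also has probability $o(1)$.

Thus the permutations satisfying (i), (ii) and $w(\sigma)\le e^{-H(N)+x/L}$ have total weight at least $\frac12e^{-m}$, by (2.4). Lemma 3.3(b) completes the proof. ∎

**PROOF OF THEOREM 3.1.** Suppose first that $\Theta$ is nonempty, and fix $\sigma$ as in Lemma 3.4.

At any $z$, apply (i), (2.2) and (2.6) to the quadrant supplied by the first assertion of Lemma 3.3(c). For either discordant quadrant $Q$ at $z$, this bounds both $\sigma(Q)-N(Q)$ and $M(Q)-\pi(Q)$ above by $CL^{-15/2}(\sqrt{xV(z)}+x)$. The second assertion of Lemma 3.3(c) then gives

$$\sigma(Q)\le\pi(Q)+\delta x\quad\text{for every discordant }Q.\tag{3.6}$$

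Choose $p\ge0$ and a union $S$ of $p$ light quadrants to maximize $\sigma(S)-(1+\delta)M(S)-pL^8$. The maximum is nonnegative, so $\sigma(S)\le xL^{-2}$ by (ii). Comparison with $S\cup Q$ gives

$$\sigma(Q\setminus S)\le(1+\delta)M(Q)+L^8\quad\text{for every light }Q.\tag{3.7}$$

By (i) and (3.4), $\sigma(E_0)\le CxL^{-4}$ and $\sigma(E(x))\le CxL$. Select each point of $\sigma$ in $E(x)$ independently with probability $8\delta$. Of $h$ given points, fewer than $4\delta h$ are selected with probability at most $e^{-\delta h}$. So there is a selection of at most $CxL^{-2}$ points that contains at least the fraction $4\delta$ of the points in $Q\setminus S$, for every light $Q$ with $\sigma(Q\setminus S)\ge L^{11}/2$.

Let $T$ consist of this selection and all points of $\sigma$ in $S\cup E_0$. Then $|T|\le CxL^{-2}$. Let $\rho$ consist of the other points of $\sigma$. We claim that

$$\rho(Q)\le\pi(Q)\quad\text{for every discordant }Q.\tag{3.8}$$

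If $M(Q)\le L^{11}$, then $Q\subset E_0$ and $\rho(Q)=0$.

If $L^{11}<M(Q)\le x$, then $L^8\le\delta M(Q)$. By (3.7) and (2.6),

$$\rho(Q)\le\max\{L^{11}/2,\ (1-4\delta)(1+2\delta)M(Q)\}\le(1-\delta)M(Q)\le\pi(Q).$$

If $M(Q)>x$, delete rows from $Q$ one at a time to obtain a light quadrant $Q'$ with $M(Q')>x-1$. Then $N(Q')\ge(1-\varepsilon)(x-1-2(n-m))$, so $\sigma(Q')\ge x/2$ by (3.1) and (i). At least $x/4$ of these points lie in $S$, or at least $x/4$ lie outside $S$. In either case $T$ has at least $\delta x$ points in $Q'$. Now (3.6) gives (3.8).

Form a permutation $\sigma'$ of $\Theta$ by keeping $\rho$ and matching the rows of $T$ to the columns of $T$ in increasing order. The new points cannot meet both $Q_2(z)$ and $Q_3(z)$. Hence, for each $z$,

$$\sigma'(Q_a(z))=\rho(Q_a(z))\quad\text{for }a=2\text{ or for }a=3.\tag{3.9}$$

Let $g$ be an endpoint of a long gap. The two discordant quadrants at $(g,g)$ have equal $\sigma'$-mass, and $\rho$ has no crossing points. By (3.9) both masses vanish. So $\sigma'$ maps each long gap onto itself.

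The permutation $\sigma$ is determined by $\sigma'$ and $T$, and there are at most $e^{Cx/L}$ possible sets $T$. We have therefore obtained at least $\exp\{H_0-m-Cx/L\}$ different $\sigma'$. If $\Theta$ is empty, the same bound holds with the empty permutation.

Extend any such $\sigma'$ to $\tau\in S_n$ by permuting each block of Lemma 3.1 arbitrarily. We check that $\tau(Q_1(z))\ge\pi(Q_1(z))$ for every $z=(u,v)$. There are three cases.

- An endpoint $g$ of a block or a long gap satisfies $\min(u,v)\le g\le\max(u,v)$. Then $\tau$ preserves $[g]$, so $\tau(Q_1(z))=\min(u,v)$, the largest possible value.
- Both coordinates are interior to one block $(g,g+\ell]$. Then $\pi(Q_1(z))\le g-d_\pi(g)+2(\ell-1)\le g\le\tau(Q_1(z))$.
- Both coordinates are interior to one long gap. Then the points of $\tau$ outside $\Theta^2$ miss both discordant quadrants, and (3.8) and (3.9) apply.

Thus $\tau\in O(\pi)$. By Lemma 3.1,

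$$\log|O(\pi)|\ge H_0+H_1-m-Cx/L\ge nL-n-K(M)-Cx/L.$$

Since $\log n!\le nL-n+CL$, the theorem follows. ∎

## 4. Applications

For a copula $G$ with density $g$ let $I(G)=\iint g\log g$, and let $I(G)=\infty$ if there is no density. For $M\in D_n$ let $G_M$ be the copula with density $nM_{ij}$ on the $(i,j)$th square of side $1/n$. Then $I(G_M)=K(M)/n$, and $M\succeq N$ if and only if $G_M\ge G_N$ pointwise. In independent sampling from a distribution with continuous marginals and copula $G$, the empirical copula $G_\pi$ converges uniformly to $G$ almost surely.

**EXAMPLE (a). Monotone functionals.** Let $T$ be any functional on copulas that is nondecreasing in the pointwise order. Put $\varphi(t)=\inf\{I(G):T(G)\ge t\}$. The event $A=\{T(G_\pi)\ge t\}$ is increasing, and if it is nonempty then $J(A)\ge n\varphi(t)$. So for all $n\ge2$ and all $t$ with $\varphi(t)<\infty$,

$$\log P_n\{T(G_\pi)\ge t\}\le-n\varphi(t)+Cr_n(n\varphi(t)).\tag{4.1}$$

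No continuity of $T$ is needed for (4.1), and $T$ and $t$ may depend on $n$.

Now fix $T$ and $t$. Suppose in addition that $T$ is lower semicontinuous under uniform convergence and that $\varphi$ is finite and right continuous at $t$. Then

$$\lim_{n\to\infty}n^{-1}\log P_n\{T(G_\pi)\ge t\}=-\varphi(t).$$

To see this, take $G$ with $T(G)>t$ and $I(G)$ close to $\varphi(t)$. The probability $\beta_n$ of $A$ under sampling from $G$ tends to one. The data processing inequality gives $nI(G)\ge-\beta_n\log P_n(A)-\log2$, which with (4.1) proves the limit.

**EXAMPLE (b). The exact slope of $p^*$.** Suppose that the pairs are independent, with continuous marginals and copula $G$. Copulas form a compact set on which $I$ is lower semicontinuous. Hence, by Theorem 1.1, almost surely

$$\liminf_{n\to\infty}-n^{-1}\log p^*(\pi)=\liminf_{n\to\infty}J(\pi)/n\ge\min\{I(G'):G'\ge G\}.\tag{4.2}$$

The right side is positive whenever $G(u,v)>uv$ at some point. By Theorem 1.3(a), the left side is at least the corresponding limit for any sequence of monotone rank tests.

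Suppose that $G$ has a strictly positive TP$_2$ density and $I(G)<\infty$. Let $G'\ge G$, and let $q$ and $q'$ be the cell probabilities of $G$ and $G'$ on a dyadic grid. Then $\log q$ is supermodular. Gibbs' inequality and summation by parts give

$$\sum q'\log q'\ge\sum q'\log q\ge\sum q\log q.$$

Refining the grid shows that $I(G')\ge I(G)$, so the right side of (4.2) equals $I(G)$. For any sequence of tests of independence, $\limsup-n^{-1}\log p\le I(G)$ almost surely (Raghavachari (1970); Bahadur (1971)). Thus $p^*$ has the optimal exact slope $2I(G)$ at all these alternatives.

**EXAMPLE (c). Ordered contingency tables.** Divide the rows and the columns into consecutive groups of any sizes. The counts of $\pi$ in the resulting cells form a table with the hypergeometric distribution for these margins. Order the tables by their cumulative sums.

An increasing set of tables corresponds to an increasing set $A\subset S_n$. For $\pi\in A$, the orthant of the table of $\pi$ corresponds to a set between $O(\pi)$ and $A$. So (1.1) holds with orthants of tables, uniformly in the margins and the number of cells.

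Assign to each table the value of $J$ on its orthant. The proof of Theorem 1.3(a) shows that the test based on this statistic satisfies the same inequality against every monotone conditional test. With two row groups and ungrouped columns, this covers the monotone two-sample rank tests for all pairs of sample sizes.
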